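\documentclass[oneside,a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\act}{\widehat{\mathcal E}}
\newcommand{\C}{\mathcal C}
\newcommand{\BPR}{\mathsf{BPR}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Div}{\mathsf{div}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Active Network in Routing Games:\\ A Dichotomy for Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

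\begin{abstract}
The active network of a nonatomic routing game is the union of its shortest paths at equilibrium. With one origin-destination pair and affine costs, an active network that has been abandoned never comes back as the demand grows. Cominetti, Dose, and Scarsini asked which cost functions have this property. We answer the question for arbitrary classes of continuous, nondecreasing, nonnegative costs: repetitions are impossible in all networks if and only if the costs are all affine or all multiples of a single power. For every other class, any finite switching pattern is displayed by designated groups of edges in some acyclic network. If such a class consists of $C^2$ functions and is closed under rescaling, then a network of size linear in that of a given arithmetic circuit reproduces, up to any tolerance, the signs of the circuit's outputs, while all its other edges stay active. This applies to BPR costs of every degree other than one, on any prescribed compact interval of positive demands. It follows that for these classes a network with $m$ edges can return $2^{\Omega(m)}$ times to the same active network. For polynomials of degree at most $d\ge2$ with nonnegative coefficients, the largest possible number of returns is $d^{\Theta(m)}$. The constructions use coefficients of very different orders of magnitude.
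\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a nonatomic routing game a continuum of drivers crosses a network whose edges get slower as they get more crowded. At a Wardrop equilibrium everybody travels on a shortest path, and the edges of the shortest paths form the \emph{active network}. This network changes with the demand. Its changes are the mechanism behind the kinks that one sees in the travel time and in the price of anarchy \citep{OHa,CDS}.

For one origin-destination pair and affine costs, \citet{CDS} proved that the demands at which a given network is active form an interval. Hence there are finitely many regimes, each identified by its active network, and their description of the price of anarchy is built on this fact. They showed with a purpose-built cost function that the property can fail. They ended their paper with the problem of characterizing the costs for which repetitions of the active network are impossible.

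The first candidates are the functions $b+ax^d$ of the Bureau of Public Roads (BPR). They are the standard in practice, and they share with affine costs a scaling law between equilibria and optima. Figure~\ref{fig} shows that they allow repetitions already for $d=2$. In this paper we solve the problem in general, and we determine how complicated the evolution of the active network becomes when repetitions are possible.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,v/.style={circle,draw},l/.style={midway,fill=white,font=\scriptsize,inner sep=1pt}]
\node[v] (O) at (-5,0) {$O$};
\node[v] (A) at (0,1.9) {$v_1$};
\node[v] (B) at (0,-1.9) {$v_2$};
\node[v] (D) at (5,0) {$D$};
\draw[->] (O) to[bend left=20] node[l] {$144x^2$} (A);
\draw[->] (O) to[bend right=12] node[l] {$144+144x^2$} (A);
\draw[->] (B) to[bend right=20] node[l] {$144x^2$} (D);
\draw[->] (B) to[bend left=12] node[l] {$144+144x^2$} (D);
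\draw[->] (O) to node[l] {$85+35x^2$} (B);
\draw[->] (A) to node[l] {$85+35x^2$} (D);
\draw[->] (A) to node[l] {$0$} (B);
\end{tikzpicture}
\caption{The vertical edge is active for demands in $[4,6]$. For demands in $[2,4)$, and again in $(6,\infty)$, the active network consists of the other six edges (Example~\ref{ex:seven}).}
\label{fig}
\end{figure}

\subsection{Our contribution}

We study games with a single origin-destination pair. Call a class of cost functions \emph{tame} if its members are all affine, or all multiples of one power $x^p$, and \emph{wild} otherwise.

Our main result is a dichotomy (Theorem~\ref{th:dichotomy}). Over a tame class no active network ever repeats. Over a wild class every finite pattern occurs. Given any sequence of subsets of $\{1,\dots,k\}$, there is an acyclic network with $k$ designated groups of edges, and an increasing sequence of demands, at which the active groups are the prescribed ones and all remaining edges are active. The costs are only assumed continuous, nondecreasing, and nonnegative. The class need not be closed under any operation and may consist of a single function.

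The reason is that equilibria over a wild class can compute. Suppose that the class consists of $C^2$ functions and is closed under rescaling of both axes. We turn an arithmetic circuit of size $s$ with $k$ outputs into a network with $O(s+k)$ edges. On a certain interval of demands, $k$ marked edges indicate the signs of the outputs, up to any given tolerance, and all other edges are always active (Theorem~\ref{th:circuit}). For BPR costs of degree $d\ne1$ the interval can be any compact interval of positive demands (Theorem~\ref{th:bpr}). For instance, a quartic BPR network of size polynomial in $n$ can have an edge that, among the positive integer demands below $2^n$, is active exactly at the primes.

We then count repetitions (Theorem~\ref{th:count}). For the smooth, rescalable classes just described there is a gap: either no active network repeats, or a network with $m$ edges can return $2^{\Omega(m)}$ times to the same one. For polynomials of degree at most $d\ge2$ with nonnegative coefficients the maximum is $d^{\Theta(m)}$, with absolute constants in the exponent.

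These are worst-case statements about exact equilibria. The bounds concern the number of edges, and the coefficients may need very many digits (Remark~\ref{re:limits}).

\subsection{Related work}

The equilibrium concept goes back to \citet{War}, and its variational description to \citet{BMW}. \citet{OHa} related the shape of the price of anarchy to the expansions and contractions of the set of shortest routes. \citet{CDS} obtained the structure theory for affine costs recalled above, and proved that in series-parallel networks the active network can only grow, whatever the costs. Changes of regime with several commodities are studied in \citet{CDS2}. \citet{VC} refined the affine theory and showed that the set of used paths does not repeat either.

With affine costs there can be exponentially many regimes \citep{KW}, and algorithms for minimum-cost flows can encode hard problems in their sequence of steps \citep{DS}. In the affine examples each regime necessarily has its own active network. In ours, two networks that differ by one edge alternate exponentially often.

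For nonlinear costs, the earlier results that we know are individual examples. Besides the one of \citet{CDS}, \citet[Example~1]{WSW} design a $C^\infty$ cost for which the set of used paths in a Wheatstone network switches along a Cantor set. Figure~\ref{fig} has the same symmetric layout as those two examples. \citet{DAm} gives a quartic BPR network whose price of anarchy has a local maximum inside a regime. Power laws also play a special role in the work of \citet{CK} on Braess's paradox.

Three of our tools come from other areas. Making each layer of a circuit draw much less current than the previous one is a standard device in electronics. \citet{SM} use it to prove a universal approximation theorem for networks of resistors, diodes, sources, and amplifiers. Obtaining products from the second-order term of a generic nonlinearity is familiar for neural networks \citep{LTR}, and so is the removal of smoothness assumptions by convolution \citep{LLPS}. What is specific here is that there is one source, no amplifier, no negative coefficient, and possibly no linear or constant edge, and that no edge except the marked ones may switch off.

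\subsection{Organization of the paper}

Section~\ref{se:model} fixes the model and treats tame classes. Section~\ref{se:compute} builds networks that evaluate polynomials. Section~\ref{se:dichotomy} proves the dichotomy. Section~\ref{se:poly} deals with BPR and polynomial costs and counts repetitions. Examples are collected in Section~\ref{se:examples}.

\section{The nonatomic congestion model}\label{se:model}

A \emph{cost function} is a continuous nondecreasing map $[0,\infty)\to[0,\infty)$. A \emph{game} consists of a finite directed multigraph with edge set $\E$, an origin $O$, a destination $D\neq O$ reachable from $O$, and a cost function $c_e$ for every edge. By a path we mean a simple path from $O$ to $D$. A demand $\mu>0$ is split among the paths. This produces a load $x_e$ on each edge, and the cost of a path is the sum of $c_e(x_e)$ over its edges.

\subsection{Wardrop equilibrium}

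A flow is an \emph{equilibrium} if it uses only paths of minimum cost. Equilibria exist, and at a given demand they all induce the same edge costs $\tau_e(\mu)$; see \citet{BMW} and \citet[Section~2]{CDS}.

\begin{definition}
The \emph{active network} $\act(\mu)$ is the set of edges that lie on a shortest path for the costs $\tau_e(\mu)$. Its edges are \emph{active} and the others are \emph{inactive}. An edge is \emph{congested} if $\tau_e(\mu)>c_e(0)$.
\end{definition}

A congested edge has positive load in every equilibrium, so it is active. We will identify equilibria through vertex potentials.

\begin{lemma}\label{le:potential}
Let $x\ge0$ be a vector of edge loads that satisfies flow conservation for the demand $\mu>0$. Let $T$ be a function on the vertices such that, for every edge $e=(v,w)$,
\begin{equation}\label{eq:potential}
T_w-T_v\le c_e(x_e),\qquad\text{with equality if }x_e>0.
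\end{equation}
Call $e$ \emph{tight} if equality holds. Then $\tau_e(\mu)=c_e(x_e)$ for all $e$, and the shortest paths are exactly the paths made of tight edges. Conversely, if all vertices are reachable from $O$, every equilibrium satisfies \eqref{eq:potential} for some $T$ with $T_O=0$.
\end{lemma}

\begin{proof}
Decompose $x$ into flows on paths and on cycles. A cycle that carries flow is tight, so its edges cost zero, and they still cost zero when the cycle flows are removed. Every path costs at least $T_D-T_O$, with equality exactly when all its edges are tight. The used paths are of this kind, so the path flow is an equilibrium. For the converse, let $T_v$ be the distance from $O$ to $v$.
\end{proof}

\begin{lemma}\label{le:stable}
An edge that is congested (respectively, inactive) at $\mu$ remains so under small changes of the demand and small uniform changes of the cost functions on $[0,\mu+1]$.
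\end{lemma}

\begin{proof}
When demands and costs converge, every limit point of the corresponding equilibria is an equilibrium of the limit game. Since the equilibrium edge costs are unique, they converge. Both properties are given by finitely many strict inequalities among these costs and the numbers $c_e(0)$.
\end{proof}

\subsection{Repetitions and classes of costs}

A game is \emph{over} a class $\C$ of cost functions if all its costs belong to $\C$. Classes are always nonempty.

\begin{definition}
The \emph{repetition number} of a game is the largest number of connected components of a set $\{\mu>0:\act(\mu)=\mathcal A\}$ with $\mathcal A\subseteq\E$. The game \emph{has a repetition} if this number exceeds $1$. We write $R_\C(m)$ for the supremum of the repetition numbers of the games over $\C$ with at most $m$ edges.
\end{definition}

\begin{definition}
A class $\C$ is \emph{tame} if all its members are affine, or if there is $p>0$ such that all its members have the form $ax^p$ with $a\ge0$. Otherwise it is \emph{wild}. It is \emph{scalable} if $c\in\C$ implies $a\,c(\cdot/b)\in\C$ for all $a,b>0$. It is \emph{smooth} if its members are $C^2$ on $(0,\infty)$.
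\end{definition}

For real $d>0$ let $\BPR_d=\{b+ax^d:a,b>0\}$. For integer $d$ let $\Poly_d$ be the class of polynomials of degree at most $d$ with nonnegative coefficients. These classes are smooth and scalable. The first is wild for $d\ne1$ and the second for $d\ge2$.

The affine case of the next statement is due to \citet[Section~4]{CDS}. We recall their argument.

\begin{proposition}\label{pr:tame}
A game over a tame class has no repetition.
\end{proposition}

\begin{proof}
If all costs are multiples of $x^p$, a positive multiple of an equilibrium is an equilibrium with proportional path costs. Hence $\act(\mu)$ is constant.

Let the costs be affine and suppose $\act(\mu^1)=\act(\mu^2)$. Active edges are tight for the distances from $O$, so a path is shortest if and only if all its edges are active. Thus the two demands have the same shortest paths. Along the segment joining an equilibrium for $\mu^1$ to one for $\mu^2$, path costs vary affinely. Therefore the shortest paths stay the same, and the segment consists of equilibria.
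\end{proof}

\section{Networks that evaluate polynomials}\label{se:compute}

In a network every edge influences every other one, whereas in a computation information moves in one direction. We first show that the backward influence can be made negligible. We then implement the arithmetic operations.

\subsection{Weak coupling}

The \emph{base} has four vertices $O,u_0,\bar u_0,D$. Its edges $(O,u_0)$ and $(\bar u_0,D)$ have a cost $f$, and its edges $(O,\bar u_0)$ and $(u_0,D)$ have a cost $\tilde f$.

\begin{definition}
A \emph{scheme} is obtained from a base by adding vertices $v_1,\dots,v_N$ one at a time. Each $v_i$ comes with a nonempty set of \emph{own edges}, which join it, in either direction, to vertices already present. Every edge $e$, including those of the base, has a cost function $h_e$. An \emph{unloaded state} at demand $\mu$ consists of potentials $T$, with $T_O=0$, and numbers $y_e>0$ such that:
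\begin{enumerate}[(U1)]
\item for each edge $e=(v,w)$ we have $T_w-T_v=h_e(y_e)$, and $h_e$ is $C^1$ near $y_e$ with $h_e'(y_e)>0$;
\item $y_e=\mu/2$ on the four edges of the base;
\item for each $i$, the sum of $y_e$ over the own edges entering $v_i$ equals the sum over the own edges leaving $v_i$.
\end{enumerate}
\end{definition}

An unloaded state is not a flow, because the balance at a vertex ignores the edges added after it. Condition (U1) forces $h_e(y_e)>0$, so a scheme that has an unloaded state is acyclic.

\begin{lemma}\label{le:loading}
Suppose that a scheme has unloaded states $(T^0(\mu),y^0(\mu))$ that depend continuously on $\mu$ in a compact interval $I\subset(0,\infty)$. Add \emph{marked} edges $e_1,\dots,e_k$ between vertices in $\{v_1,\dots,v_N\}$. Let $\Delta_j^0(\mu)$ be the potential $T^0(\mu)$ of the head of $e_j$ minus that of its tail, and let $H_j$ be a cost function with $H_j(1)>\Delta^0_j(\mu)$ on $I$. For $\delta>0$ consider the game with costs
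\[
h_e(x)\ \text{ on the base},\qquad h_e(x/\delta^i)\ \text{ on the own edges of }v_i,\qquad H_j(x/\delta^{N+1})\ \text{ on }e_j .
\]
Given $\rho>0$, the following holds for all small $\delta$ and all $\mu\in I$. Every unmarked edge is congested. The edge $e_j$ is congested if $\Delta_j^0(\mu)\ge H_j(0)+\rho$, and it is inactive if $\Delta_j^0(\mu)\le H_j(0)-\rho$.
\end{lemma}

\begin{proof}
Fix $\mu_0\in I$. Near $y^0_e(\mu_0)$ the function $h_e$ has a $C^1$ inverse $g_e$ with positive derivative. For unknown potentials $T$ with $T_O=0$, and parameters $\delta$ and $\zeta\in\mathbb R^k$, assign the loads
\begin{itemize}
\item $g_e(T_w-T_v)$ to an edge $e=(v,w)$ of the base;
\item $\delta^ig_e(T_w-T_v)$ to an own edge $e=(v,w)$ of $v_i$;
\item $\delta^N\zeta_j$ to the marked edge $e_j$.
\end{itemize}
Write flow conservation for the demand $\mu$ at all vertices other than $O$, and divide the equation at $v_i$ by $\delta^i$. The edges that meet $v_i$ are its own, those of later vertices, and marked edges. So no negative power of $\delta$ appears, and we get a system $\Phi(T;\mu,\delta,\zeta)=0$ that is $C^1$ also at $\delta=0$.

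At $(\delta,\zeta)=(0,0)$ the equations at $u_0,\bar u_0,D$ involve only the base, and the equation at $v_i$ is (U3). Hence $T^0(\mu)$ is a solution for $\mu\in I$ near $\mu_0$, and the Jacobian with respect to $T$ is block triangular. Up to signs, its first block is the Laplacian of the base, with positive weights $g_e'$ and with the row and column of $O$ deleted. The other blocks are the positive numbers $\sum g_e'$, where the sum runs over the own edges of $v_i$. The Jacobian is therefore invertible.

The implicit function theorem gives a continuous solution $T(\mu,\delta,\zeta)$ near $(\mu_0,0,0)$ that extends $T^0$. Cover $I$ by finitely many such neighborhoods. For small $\delta$ and each $\mu\in I$ we then have a solution that depends continuously on $\xi=\zeta/\delta\in[0,1]^k$. As $\delta\to0$, it tends to $T^0(\mu)$ uniformly in $\mu$ and $\xi$.

Let $\Delta_j(\xi)$ be the potential difference along $e_j$ in this solution. For small $\delta$ we have $|\Delta_j(\xi)-\Delta^0_j(\mu)|<\rho$ and $\Delta_j(\xi)<H_j(1)$. The cost of $e_j$ is $H_j(\xi_j)$. By Brouwer's theorem, the map of $[0,1]^k$ into itself whose $j$th component is the projection of $\xi_j+\Delta_j(\xi)-H_j(\xi_j)$ onto $[0,1]$ has a fixed point $\xi$. There $\xi_j<1$, and so $\Delta_j(\xi)\le H_j(\xi_j)$, with equality if $\xi_j>0$.

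The resulting loads and potentials satisfy \eqref{eq:potential}, and Lemma~\ref{le:potential} applies. Each unmarked edge has a positive load at which its cost has positive derivative, so it is congested. If $\Delta_j^0\ge H_j(0)+\rho$, then $H_j(\xi_j)\ge\Delta_j(\xi)>H_j(0)$, and $e_j$ is congested. If $\Delta_j^0\le H_j(0)-\rho$, then $e_j$ is not tight, and it is inactive.
\end{proof}

\subsection{Arithmetic operations}

In the rest of this section we fix a cost function $c$ such that
\begin{equation}\label{eq:N}
c\text{ is }C^2\text{ near }1,\qquad c(1)=1,\qquad c'(1)>0,\qquad c''(1)\ne0 .
\end{equation}
Its local inverse $g$ satisfies $g(1)=1$, $g'(1)>0$, and $g''(1)\ne0$. A \emph{copy} of $c$ is a function $a\,c(\cdot/b)$ with $a,b>0$.

Our schemes depend on a small parameter $\eps>0$, but their graphs do not. The variable of the computation is $t$, which ranges over a compact interval $J$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eps\to0$, uniformly in $t\in J$. A \emph{scale} is a positive function $\sigma(\eps)$ that tends to zero.

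\begin{definition}
An \emph{input} is a family of bases $(f,f\tilde{}\,)=(f_\eps,\tilde f_\eps)$ together with continuous strictly increasing maps $\mu_\eps\colon J\to(0,\infty)$, subject to the following conditions. Near each point $x=\mu_\eps(t)/2$ the functions $f$ and $\tilde f$ are $C^1$ with positive derivative, and for some scale $\sigma$,
\[
\Lambda:=f(x)+\tilde f(x)=1+o(1),\qquad \tfrac12\bigl(f(x)-\tilde f(x)\bigr)=\sigma\,(t+o(1)).
\]
In a scheme built on this input, a vertex $u$ \emph{carries} the polynomial $P$ at scale $\sigma$ if its potential in the unloaded state at demand $\mu_\eps(t)$ is
\begin{equation}\label{eq:carry}
T_u=\Lambda/2+\sigma\,\bigl(P(t)+o(1)\bigr).
\end{equation}
\end{definition}

Thus $T_D=\Lambda$, and $u_0$ carries $t$. In general the scale in \eqref{eq:carry} will be far smaller than the variation of $\Lambda$. It is therefore essential that the term $\Lambda/2$ be reproduced exactly at each step. Two devices achieve this.

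\smallskip
\noindent\emph{Mirrors.} The vertices $O$ and $D$ are mirrors of each other, and so are $u_0$ and $\bar u_0$. Whenever we add a vertex $v$, we also add a mirror $\bar v$. For each own edge $(u,v)$ or $(v,u)$ of $v$, the mirror gets the own edge $(\bar v,\bar u)$ or $(\bar u,\bar v)$, respectively, with the same $h_e$ and the same $y_e$. By induction, the unloaded state extends with
\begin{equation}\label{eq:mirror}
T_{\bar v}=\Lambda-T_v .
\end{equation}
In particular, if $v$ carries $P$, then $\bar v$ carries $-P$.

\smallskip
\noindent\emph{Dividers.} Let $T_{u'}-T_u=L\,(1+o(1))$ with $L>0$, and let $\theta\in(0,1)$. Both $L$ and $\theta$ may depend on $\eps$, but not on $t$. The divider $v=\Div(u,u',\theta)$ is a new vertex with own edges $(u,v)$ and $(v,u')$, whose costs are $\theta Lc$ and $(1-\theta)Lc$. We give both edges the value $y=g((T_{u'}-T_u)/L)$, which is close to $1$. The unloaded state extends with
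\begin{equation}\label{eq:divider}
T_v=(1-\theta)T_u+\theta T_{u'} .
\end{equation}
This relation is exactly linear, although $c$ is not.

\begin{lemma}\label{le:gates}
Let $a\in\mathbb R$, and suppose that $u$ and $u'$ carry $P$ and $Q$. For each of the polynomials $a$, $P+Q$, $P-Q$, and $PQ$, the scheme can be extended so that some vertex carries it. The new edges have copies of $c$ as costs, and their number is bounded by an absolute constant. The unloaded states exist for small $\eps$ and are continuous in $t$.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ be the scales of $u$ and $u'$.

\emph{Constants.} The vertex $\Div(O,D,\frac12+\eps a)$ has potential $\Lambda/2+\eps a\Lambda$. It carries $a$ at scale $\eps$.

\emph{Change of scale.} For $\theta\in(0,1)$ let $p=\Div(O,u,\theta)$ and $q=\Div(u,D,1-\theta)$. Then $T_q-T_p=(1-\theta)\Lambda$, so we can form $\Div(p,q,\frac12)$. Its potential is $\theta T_u+(1-\theta)\Lambda/2$, and it carries $P$ at scale $\theta\sigma$.

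\emph{Sums and differences.} Apply the previous step to $u$ and to $u'$, so that both have the scale $\sigma''=\frac12\min\{\sigma,\sigma'\}$. Let $p=\Div(O,u,\frac12)$ and $q=\Div(u',D,\frac12)$. Then $T_q-T_p=\frac12+o(1)$, and $\Div(p,q,\frac12)$ has potential $(T_u+T_{u'}+\Lambda)/4$. It carries $P+Q$ at scale $\sigma''/4$. For $P-Q$, use the mirror of $u'$.

\emph{Squares.} Put $\psi=T_u-\Lambda/2$. By \eqref{eq:mirror}, $T_{\bar u}=\Lambda/2-\psi$ exactly. Add a vertex $v$ with own edges $(u,v)$ and $(\bar u,v)$ of cost $c(x)/4$, and an own edge $(v,D)$ of cost $c(x/2)/4$. If we write $T_v=3\Lambda/4+z$, conditions (U1) and (U3) become
\[
g(\Lambda+4z-4\psi)+g(\Lambda+4z+4\psi)-2g(\Lambda-4z)=0 .
\]
At $(\Lambda,\psi,z)=(1,0,0)$ the left side vanishes, and its derivative in $z$ is $16g'(1)>0$. So there is a locally unique solution $z(\Lambda,\psi)$, of class $C^2$. By uniqueness, $z$ is even in $\psi$ and $z(\Lambda,0)=0$ for all $\Lambda$ near $1$. Differentiating twice in $\psi$ gives $z_{\psi\psi}(1,0)=2\kappa$, where $\kappa=-g''(1)/g'(1)\ne0$. Since $z$ and $z_\psi$ vanish at $\psi=0$ and $z_{\psi\psi}$ is continuous, Taylor's formula in $\psi$ yields
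\[
z=(\kappa+o(1))\,\psi^2=\kappa\sigma^2\bigl(P(t)^2+o(1)\bigr).
\]
The vertex $\Div(O,v,\frac23)$ has potential $\Lambda/2+2z/3$. According to the sign of $\kappa$, either this vertex or its mirror carries $P^2$, at scale $2|\kappa|\sigma^2/3$.

\emph{Products.} The previous steps give a vertex that carries $(P+Q)^2-(P-Q)^2=4PQ$. The same vertex carries $PQ$ at a scale four times as large.
\end{proof}

It remains to convert potentials into the activity of edges.

\begin{proposition}\label{pr:readout}
Suppose that a scheme built as above, with $m$ edges, has vertices that carry $P_1,\dots,P_k$, and let $\eta>0$. For small $\eps$ there is an acyclic game with $m+O(k)$ edges, among them marked edges $e_1,\dots,e_k$, such that for every $t\in J$, at the demand $\mu_\eps(t)$:
\begin{enumerate}[(a)]
\item every unmarked edge is congested;
\item $e_j$ is congested if $P_j(t)\ge\eta$, and inactive if $P_j(t)\le-\eta$.
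\end{enumerate}
Each cost of the game is a copy of $c$ or has the form $h_e(\cdot/b)$ for a cost $h_e$ of the scheme. The constant in $O(k)$ is absolute.
\end{proposition}

\begin{proof}
By \eqref{eq:N} we have $c(0)<1$. Choose $\alpha>0$ with
\[
\alpha\,(1-c(0))>\eta+\max_{j,\,t\in J}|P_j(t)| .
\]
By Lemma~\ref{le:gates}, add vertices $w_j$ that carry $P_j+\alpha c(0)$ at scales $\sigma_j$. Add also a new vertex $r=\Div(O,D,\frac12)$, so that $T_r=\Lambda/2$. Let $e_j=(r,w_j)$ and $H_j=\sigma_j\alpha c$. The only edge entering $r$ comes from $O$, and no edge enters $O$. So the graph remains acyclic.

For small $\eps$, the difference $\Delta^0_j=T_{w_j}-T_r$ satisfies
\[
\bigl|\Delta_j^0-H_j(0)-\sigma_jP_j(t)\bigr|<\sigma_j\eta/2\qquad\text{for all }t\in J .
\]
In particular $\Delta_j^0<\sigma_j\alpha=H_j(1)$. Fix such an $\eps$, and apply Lemma~\ref{le:loading} with $I=\mu_\eps(J)$ and $\rho=\eta\min_j\sigma_j/2$.
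\end{proof}

\section{The dichotomy}\label{se:dichotomy}

\subsection{Smooth scalable classes}

The construction needs two ingredients: a nonlinear cost, to multiply, and an input, to read the demand. Affine classes lack the first, and multiples of one power lack the second. A smooth scalable wild class provides both.

\begin{lemma}\label{le:input}
Let $\C$ be wild, smooth, and scalable. Then some $c\in\C$ satisfies \eqref{eq:N}. Moreover, there is an input with $J=[-1,1]$ and $\mu_\eps(t)=2(1+\eps t)$ in which each of $f,\tilde f$ is a member of $\C$ or a sum of two members.
\end{lemma}

\begin{proof}
Some $c\in\C$ is not affine, so $c''\ne0$ on an open interval. There $c'$ is nonnegative and strictly monotone, so it is positive at some point $x_0>0$, and then $c(x_0)>0$. After rescaling, $x_0=1$ and \eqref{eq:N} holds.

Let $p=c'(1)$. If every $c_1\in\C$ satisfied $xc_1'(x)=p\,c_1(x)$ on $(0,\infty)$, the class would consist of multiples of $x^p$. So this equation fails for some $c_1\in\C$ at some $x_1>0$. We have $c_1(x_1)>0$, since otherwise $x_1$ would be a minimum of $c_1$ and both sides would vanish. After rescaling, $c_1(1)=1$ and $c_1'(1)\ne p$.

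Take $f=c/2$ and $\tilde f=(c+c_1)/4$. Both have positive derivative near $1$. At $x=1+\eps t$ their sum is $1+o(1)$, and
\[
\tfrac12\bigl(f(x)-\tilde f(x)\bigr)=\tfrac{\eps}{8}\,\bigl(p-c_1'(1)\bigr)\,(t+o(1)).
\]
If $p<c_1'(1)$, exchange $f$ and $\tilde f$.
\end{proof}

An \emph{arithmetic circuit} of size $s$ is a list of polynomials $p_0=t,p_1,\dots,p_s$ in which every $p_i$ with $i\ge1$ is a real constant, or the sum, difference, or product of two earlier entries. Any entries may be designated as outputs.

\begin{theorem}\label{th:circuit}
There is an absolute constant $K$ with the following property. Let $\C$ be wild, smooth, and scalable, let $P_1,\dots,P_k$ be outputs of an arithmetic circuit of size $s$, and let $\eta>0$. Then there are an acyclic game over $\C$ with at most $K(s+k)$ edges, marked edges $e_1,\dots,e_k$, and an increasing affine map $\mu\colon[-1,1]\to(0,\infty)$ such that for all $t\in[-1,1]$, at the demand $\mu(t)$:
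\begin{enumerate}[(a)]
\item every unmarked edge is active;
\item $e_j$ is active if $P_j(t)\ge\eta$, and inactive if $P_j(t)\le-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$ and the input from Lemma~\ref{le:input}. Apply Lemma~\ref{le:gates} once for each entry of the circuit, and then Proposition~\ref{pr:readout}. Finally, replace each of the two base edges whose cost is a sum by two edges in series.
\end{proof}

\subsection{Arbitrary classes}

We now drop smoothness and scalability. The price is that the size of the network is no longer controlled, and that each marked edge becomes a group of edges.

\begin{theorem}\label{th:dichotomy}
Let $\C$ be any class of cost functions.
\begin{enumerate}[(a)]
\item If $\C$ is tame, no game over $\C$ has a repetition.
\item If $\C$ is wild, let $S_1,\dots,S_n$ be any subsets of $\{1,\dots,k\}$. Then there are an acyclic game over $\C$, a partition of its edges into nonempty sets $\E_0,\E_1,\dots,\E_k$, and demands $\mu_1<\dots<\mu_n$ such that, for each $i$ and all $\mu$ near $\mu_i$,
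\[
\act(\mu)=\E_0\cup\bigcup_{j\in S_i}\E_j .
\]
\end{enumerate}
In particular, repetitions are impossible over $\C$ if and only if $\C$ is tame. Otherwise the repetition numbers of games over $\C$ are unbounded.
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{pr:tame}. For (b), let $\overline\C$ be the class of finite sums of functions
\begin{equation}\label{eq:mollify}
x\mapsto\int_0^\infty h(x/b)\,\nu(b)\,db,
\end{equation}
where $h\in\C$ and $\nu\ge0$ is $C^\infty$ with compact support in $(0,\infty)$. These are cost functions, and $\overline\C$ is scalable and closed under sums. For $x>0$ the integral equals $\int_0^\infty h(y)\nu(x/y)\,xy^{-2}\,dy$, so $\overline\C$ is smooth. Every member of $\C$ is a pointwise limit of members of $\overline\C$. The affine functions are closed under pointwise limits, and so are the multiples of a fixed power. Hence $\overline\C$ is wild.

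Choose $t_1<\dots<t_n$ in $[-1,1]$, and polynomials $P_j$ with $P_j(t_i)=1$ if $j\in S_i$ and $P_j(t_i)=-1$ otherwise. Lemma~\ref{le:input}, Lemma~\ref{le:gates}, and Proposition~\ref{pr:readout} give an acyclic game over $\overline\C$ and demands $\mu_1<\dots<\mu_n$ with the following property. At $\mu_i$ the marked edges $e_j$ with $j\notin S_i$ are inactive, and all other edges are congested.

Riemann sums converge to \eqref{eq:mollify} uniformly on compact sets. By Lemma~\ref{le:stable}, the property persists, in a neighborhood of each $\mu_i$, when every cost is replaced by a sufficiently close nonempty finite sum
\begin{equation}\label{eq:sum}
\sum_l a_l\,h_l(x/b_l),\qquad h_l\in\C,
\end{equation}
with $a_l$ and $b_l$ positive and rational. Replacing every cost $c_e(x)$ by $A\,c_e(x/B)$, and every demand $\mu$ by $B\mu$, does not affect active networks. With suitable integers $A$ and $B$, all the $a_l$ and $b_l$ become integers.

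Now replace an edge of cost \eqref{eq:sum} by a chain of bundles in series. For each $l$ the chain contains $a_l$ bundles, each made of $b_l$ parallel edges of cost $h_l$. The new game is acyclic and over $\C$. Take an equilibrium of the old game and split its flow equally in every bundle. Each new path then costs the same as the old path that it follows, so the new flow is an equilibrium. Consequently the new active network is the union of the chains of the old active edges. Let $\E_j$ be the chain of $e_j$, and let $\E_0$ be the union of the other chains.

The last assertion follows by taking $k=1$ and letting $S_i$ alternate between $\{1\}$ and $\varnothing$.
\end{proof}

The same classification governs the social optimum. If each $c\in\C$ is $C^1$ and $xc(x)$ is convex, optimal flows are the equilibria for the marginal costs $(xc(x))'$, and they have their own active network \citep[Sections~3 and~4]{CDS}.

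\begin{corollary}
If each $c\in\C$ is $C^1$ on $[0,\infty)$ with $xc(x)$ convex, Theorem~\ref{th:dichotomy} also holds for the active network of the social optimum.
\end{corollary}

\begin{proof}
The marginal cost is affine exactly when $c$ is affine, and it is a multiple of $x^p$ exactly when $c$ is. So the class of marginal costs is tame if and only if $\C$ is tame. Apply the theorem to that class.
\end{proof}

\section{Networks with BPR and polynomial cost functions}\label{se:poly}

\subsection{Prescribed demands}

In Theorem~\ref{th:circuit} the interval of demands comes out of the construction, and it may be very short. With BPR costs we can choose it.

\begin{theorem}\label{th:bpr}
Let $d>0$ with $d\ne1$, and let $I\subset(0,\infty)$ be a compact interval. Let $P_1,\dots,P_k$ be outputs of an arithmetic circuit of size $s$, and let $\eta>0$. There is an acyclic game over $\BPR_d$ with at most $K(s+k)$ edges, $K$ an absolute constant, and with marked edges $e_1,\dots,e_k$, such that for every $\mu\in I$:
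\begin{enumerate}[(a)]
\item every unmarked edge is active;
\item $e_j$ is active if $P_j(\mu^d)\ge\eta$, and inactive if $P_j(\mu^d)\le-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $c(x)=(1+x^d)/2$ satisfies \eqref{eq:N}. Let $J=\{\mu^d:\mu\in I\}$ and
\begin{equation}\label{eq:bprinput}
f(x)=\tfrac12+3\eps(2x)^d,\qquad \tilde f(x)=\tfrac12+\eps(2x)^d,\qquad \mu_\eps(t)=t^{1/d}.
\end{equation}
At $x=\mu_\eps(t)/2$ we have $\Lambda=1+4\eps t$ and $(f-\tilde f)/2=\eps t$, so this is an input. Apply Lemma~\ref{le:gates} and Proposition~\ref{pr:readout}.
\end{proof}

\subsection{The number of repetitions}

We begin with an upper bound. It shows in particular that with polynomial costs the active network changes only finitely many times.

\begin{proposition}\label{pr:upper}
Consider a game with $m$ edges whose costs are polynomials of degree at most $d$, where $d\ge2$. Then $(0,\infty)$ is a union of at most $2^m(4d)^{2m+1}$ intervals, possibly reduced to points, on each of which the active network is constant.
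\end{proposition}

\begin{proof}
Delete the edges and vertices that lie on no path. There remain at most $m$ vertices other than $O$, all reachable from $O$. For a set $\mathcal B$ of edges, consider the real algebraic set $Z_{\mathcal B}$ in the variables $\mu$, $(T_v)_{v\ne O}$, and $(z_e)_e$ that is defined as follows. Put $T_O=0$, $x_e=z_e^2$ for $e\in\mathcal B$, and $x_e=0$ otherwise. Require flow conservation for the demand $\mu$ and, for each edge $e=(v,w)$,
\[
T_w-T_v=c_e(z_e^2)\quad\text{if }e\in\mathcal B,\qquad\qquad z_e^2\,\bigl(c_e(0)-T_w+T_v\bigr)=1\quad\text{if }e\notin\mathcal B .
\]
The points of $Z_{\mathcal B}$ with $\mu>0$ describe exactly the solutions of \eqref{eq:potential} whose set of tight edges is $\mathcal B$. By Lemma~\ref{le:potential}, the projections of the sets $Z_{\mathcal B}$ on the $\mu$-axis cover $(0,\infty)$. On the positive part of each projection, the active network is the union of the paths contained in $\mathcal B$.

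A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{n-1}$ connected components \citep[Theorem~2]{Mil}. Here $q=2d$ and $n\le2m+1$. Each component projects onto an interval, and there are at most $2^m$ sets $\mathcal B$.
\end{proof}

To match the dependence on $d$ we need one more operation, which applies a polynomial of degree $d$ with a bounded number of edges.

\begin{lemma}\label{le:polygate}
Let $d\ge2$ be an integer, let $c(x)=(1+x+\dots+x^d)/(d+1)$, and use the input \eqref{eq:bprinput}. Suppose that $u$ carries $P$, and let $Q$ be a real polynomial of degree at most $d$. The scheme can be extended so that some vertex carries $Q\circ P$. The new costs belong to $\Poly_d$, and the number of new edges is bounded by an absolute constant.
\end{lemma}

\begin{proof}
The function $c$ satisfies \eqref{eq:N}. Let $\sigma$ be the scale of $u$, and put $\psi=T_u-\Lambda/2$. Since $T_{\bar u_0}=\frac12+\eps t$ and $\Lambda=1+4\eps t$, the vertex $q=\Div(\bar u_0,D,\frac13)$ has potential exactly $\Lambda/2+\frac16$. Hence $T_q-T_{\bar u}=\frac16+\psi$. Let $p=\Div(\bar u,q,\frac12)$, with $L=\frac16$. Its two edges have cost $c/12$ and the common value
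\[
y=g(1+6\psi)=1+6g'(1)\sigma\,\bigl(P(t)+o(1)\bigr).
\]
The polynomial $\varphi(x)=Q\bigl((x-1)/(6g'(1)\sigma)\bigr)$ has degree at most $d$, and $\varphi(y)=Q(P(t))+o(1)$.

Choose $\omega=\omega(\eps)\in(0,\eps]$ so small that both $c+\omega\varphi$ and $c-\omega\varphi$ have positive coefficients. Add a vertex $v$ with an own edge $(\bar u,v)$ of cost $(c+\omega\varphi)/12$ and an own edge $(v,q)$ of cost $(c-\omega\varphi)/12$. These costs add up to $c/6$. So the same value $y$ extends the unloaded state, and $T_v=T_p+\omega\varphi(y)/12$.

Since $T_v-T_{\bar p}=\frac16+o(1)$, we can form $\Div(\bar p,v,\frac12)$. By \eqref{eq:mirror} its potential is $\Lambda/2+\omega\varphi(y)/24$. It carries $Q\circ P$ at scale $\omega/24$.
\end{proof}

\begin{theorem}\label{th:count}
There are absolute constants $\gamma>0$ and $m_0$ such that the following holds for all $m\ge m_0$.
\begin{enumerate}[(a)]
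\item If $\C$ is smooth and scalable, then $R_\C(m)=1$ when $\C$ is tame, and $R_\C(m)\ge2^{\gamma m}$ when $\C$ is wild.
\item For every integer $d\ge2$,
\[
d^{\gamma m}\le R_{\Poly_d}(m)\le2^m(4d)^{2m+1}.
\]
\end{enumerate}
In particular, $R_{\BPR_d}(m)=2^{\Theta(m)}$ for each fixed integer $d\ge2$. The lower bounds are attained on an interval of demands in which only two active networks occur, and these differ by one edge.
\end{theorem}

\begin{proof}
The tame case is Proposition~\ref{pr:tame}, and the upper bounds follow from Proposition~\ref{pr:upper}.

For the lower bounds, let $\mathsf C_n$ be the Chebyshev polynomial defined by $\mathsf C_n(\cos\vartheta)=\cos n\vartheta$. It takes the values $1$ and $-1$ alternately at $n+1$ points of $[-1,1]$, and $\mathsf C_{nn'}=\mathsf C_n\circ\mathsf C_{n'}$.

In (a), iterating $\mathsf C_2(t)=2t^2-1$ gives a circuit of size $O(n)$ for $\mathsf C_{2^n}$. Apply Theorem~\ref{th:circuit} with $k=1$ and $\eta=1$. We get a game with $O(n)$ edges in which the active network is either $\E$ or $\E\setminus\{e_1\}$ throughout an interval. The network $\E$ occurs at more than $2^{n-1}$ demands that are separated by occurrences of $\E\setminus\{e_1\}$.

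In (b), use the input \eqref{eq:bprinput} with $J=[1,3]$, and build a vertex that carries $t-2$. Apply Lemma~\ref{le:polygate} $n$ times with $Q=\mathsf C_d$, and then Proposition~\ref{pr:readout} with $P_1(t)=\mathsf C_{d^n}(t-2)$ and $\eta=1$. We get a game over $\Poly_d$ with $O(n)$ edges whose repetition number exceeds $d^n/2\ge d^{n-1}$.

In both cases the constant in $O(n)$ is absolute. It remains to take $n$ as large as $m$ allows.
\end{proof}

\begin{remark}\label{re:limits}
Each squaring in Lemma~\ref{le:gates} squares the scale. The coefficients may therefore have a number of digits that is exponential in the depth of the circuit, and we draw no conclusion about computational complexity. The marked edges also carry very little flow. Some smallness is unavoidable: with strictly increasing costs, the load of an edge changes by no more than the demand does \citep{EFO}, so an edge that switches off very often in a bounded interval must often carry a tiny load.
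\end{remark}

\section{Examples and counterexamples}\label{se:examples}

The first example shows that a repetition requires neither a large network nor extreme coefficients.

\begin{example}\label{ex:seven}
In Figure~\ref{fig}, a total load $x\ge1$ on a pair of parallel edges splits as $(x\pm1/x)/2$, at the common cost $F(x)=36(x+1/x)^2$. Let $G(x)=85+35x^2$. Then
\[
F(x)-G(x)=\frac{(x^2-4)(x^2-9)}{x^2}.
\]
For $\mu\ge2$, sending $x=\mu/2$ along each side is the equilibrium of the game without the vertical edge. At this flow the side paths cost $F(x)+G(x)$, and the paths through the vertical edge cost $2F(x)$.

If $\mu\in[2,4)\cup(6,\infty)$, then $F(x)>G(x)$. The flow is an equilibrium of the whole game, and the active network consists of the six side edges. At $\mu=4$ and $\mu=6$ all paths tie. If $\mu\in(4,6)$, then $F(x)<G(x)$, so every equilibrium uses the vertical edge.
\end{example}

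The second example illustrates how narrow the tame classes are.

\begin{example}
The classes $\{1,x\}$ and $\{x^2\}$ are tame, but $\{1,x^2\}$ and $\{x,x^2\}$ are wild. So there is no largest class without repetitions. A single function is wild unless it is affine or a multiple of a power. Thus every finite switching pattern occurs in a network all of whose edges have the cost $1+0.15x^4$. The same is true with $e^x$ or with $\min\{x,1\}$.
\end{example}

The last example passes from arithmetic circuits to Boolean ones.

\begin{example}
Fix an integer $d\ge2$, and let $n\ge2$. Suppose that $F\colon\{1,\dots,2^n-1\}\to\{0,1\}^k$ is computed from the binary digits of its argument by $s$ NAND gates. We claim that there is a game over $\BPR_d$ with $O(n^2+s+k)$ edges in which, at each integer demand $1\le\mu<2^n$, all unmarked edges are active, and $e_j$ is active if and only if $F_j(\mu)=1$.

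The polynomial $\chi(y)=(3y-y^3)/2$ is odd and maps $[0,1]$ increasingly onto itself. It satisfies $\chi(y)\ge\frac{11}8y$ on $[0,\frac12]$ and $1-\chi(y)\le\frac32(1-y)^2$ on $[0,1]$. Iterating it $O(\ell)$ times and rescaling, we get a circuit of size $O(\ell)$ for a polynomial $\Theta_\ell\colon[-1,1]\to[0,1]$ that is within $2^{-\ell}$ of $1$ on $[2^{-\ell},1]$ and within $2^{-\ell}$ of $0$ on $[-1,-2^{-\ell}]$.

We recover the digits $b_{n-1},\dots,b_0$ of $\mu$ from $t=\mu^d$, starting with the most significant. The number
\[
X_i=t-\Bigl(\sum_{l>i}b_l2^l+2^i-\tfrac12\Bigr)^d
\]
has absolute value at least $\frac12$, and it is positive exactly when $b_i=1$. Let $\ell=nd+d+2$. Replace the earlier digits by approximations in $[0,1]$ with error at most $2^{-\ell}$. The resulting number $\widehat X_i$ differs from $X_i$ by at most $d\,2^{nd-\ell}\le\frac14$, and $|\widehat X_i|\le2^{nd}$. So $\Theta_\ell(2^{-nd}\widehat X_i)$ approximates $b_i$ with error at most $2^{-\ell}$. All digits together take $O(n^2)$ operations.

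If $y,y'\in[0,1]$ are within $\frac18$ of two bits, then $\Theta_3(1-2yy')$ is within $\frac18$ of their NAND. We thus obtain an approximation $y_j$ of $F_j(\mu)$ with error at most $\frac18$. The claim follows from Theorem~\ref{th:bpr} with $I=[1,2^n-1]$, $P_j=2y_j-1$, and $\eta=\frac12$.

Primality has Boolean circuits of polynomial size \citep{AKS}. This gives the network mentioned in the introduction, in which one edge detects the prime demands and all the others are always active.
\end{example}

\section{List of symbols}

\noindent
\begin{tabular}{p{.17\textwidth}p{.76\textwidth}}
$\act(\mu)$ & active network at demand $\mu$\\
$\tau_e(\mu)$ & equilibrium cost of edge $e$\\
$\C$, $R_\C(m)$ & class of costs, and its largest repetition number with $m$ edges\\
$\BPR_d$, $\Poly_d$ & costs $b+ax^d$; polynomials of degree at most $d$ with nonnegative coefficients\\
$c$, $g$ & cost satisfying \eqref{eq:N}, and its local inverse\\
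$f$, $\tilde f$ & costs of the base\\
$T_v$, $\Lambda$ & potential of $v$; unloaded potential of the destination\\
$\bar v$ & mirror of $v$, see \eqref{eq:mirror}\\
$\Div(u,u',\theta)$ & divider, see \eqref{eq:divider}\\
$\eps$, $\sigma$ & parameter of the input; scale, see \eqref{eq:carry}\\
$\delta$ & coupling parameter of Lemma~\ref{le:loading}
\end{tabular}

\end{document}
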